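\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\cov}{\textnormal{Cov}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\convw}{\rightsquigarrow}

\title{An Elementary Proof of the Functional Central Limit Theorem\\
for Localized Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Heinrichs' theorem that
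kernel-weighted partial sums of a piecewise locally stationary time series are
asymptotically normal at each interior point and converge to a Gaussian random
distribution in $D'(0,1)$. The original proof rests on a strong invariance
principle. Here both statements follow from Lyapunov's theorem for independent
variables, after short blocks have been conditioned on their own innovations.
The argument needs only summable physical dependence of some order $p>2$, no
lower bound on the long-run variance, and bandwidths with $h_n\to0$ and
$nh_n\to\infty$. The extension to test functions in $L^2([0,1])$ is obtained as
well.
\end{abstract}

\noindent\textbf{Keywords:} Piecewise Local Stationarity, Physical Dependence
Measure, Lyapunov's Theorem, Random Distributions

\smallskip
\noindent\textbf{MSC Classification:} 60F05, 60F17, 62M10

\section{Introduction} \label{sec:intro}

The law of a long time series may drift slowly and, now and then, jump. Local
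stationarity \citep{dahlhaus1997} describes the drift, and the piecewise locally
stationary model of \cite{zhou2013} admits finitely many jumps in addition. In
this model each observation is a function of independent innovations. Serial
dependence is quantified by the physical dependence measure of \cite{wu2005},
which records the effect of resampling a single innovation.

Kernel smoothing of such a series $(X_{i,n})$, with kernel $K$ and bandwidth
$h_n>0$, leads to
\begin{equation*}
  G_n(t)=\frac{1}{\sqrt n\,h_n}\sum_{i=1}^n\big(X_{i,n}-\ex[X_{i,n}]\big)
  K\Big(\frac{i/n-t}{h_n}\Big),\qquad t\in[0,1].
\end{equation*}
The main theorem of \citet[Theorem~1]{heinrichs2026} describes this process on
two scales. At every interior point $t$, break points included,
$\sqrt{h_n}G_n(t)$ is asymptotically normal. As a random distribution, $G_n$
converges to white noise whose intensity is the local long-run variance. The
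proof invokes Proposition~5 of \cite{zhou2013}, which builds on \cite{wu2011}
and couples all partial sums with Gaussian ones, up to an error
$o_\pr(n^{1/4}\log^2n)$. This coupling carries the probabilistic work, and its
error term dictates the admissible bandwidths.

Our main contribution is a proof of the whole theorem in which the only central
limit theorem used is Lyapunov's, for independent variables. Both parts of the
theorem concern one weighted sum of order $N$ observations, with $N=nh_n$ or
$N=n$, and we treat them together. The variance of this sum converges by
dominated convergence. To obtain normality, we cut the sum into adjacent blocks
of length about $\log N$ and condition each block on its own innovations. The
conditioned blocks are independent, and Pythagoras' theorem shows that the
conditioning costs $o(1)$ in $L^2$. The blocks are so short that the triangle
inequality verifies Lyapunov's condition.

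A second contribution concerns the extension to test functions in $L^2([0,1])$
\citep[Theorem~2]{heinrichs2026}. Its original proof uses a moment bound that
does not hold. We prove it from the same orthogonality as the main theorem.

Three methods have been used for closely related statements. First,
\citet[Theorems~2.9 and~2.10]{dahlhaus2019} prove global and pointwise limit
theorems, without break points, by martingale approximation; see also
\cite{phandoidaen2022}. This takes a martingale central limit theorem, a law of
large numbers for conditional variances, and a second limit in a truncation
parameter. Second, \cite{elmachkouri2013} approximate stationary fields by
$m$-dependent ones. They then appeal to a central limit theorem for
$m$-dependent arrays, which needs a proof of its own \citep[cf.][]{janson2021}.
Third, \cite{rodriguez2026} use big and small blocks for unweighted partial
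sums. The proof below has one block length, one approximation and one passage to
the limit, and it uses no maximal, Burkholder or Rosenthal inequality.

The ingredients themselves are known. The closest earlier argument is that of
\citet[Proposition~5.7 of the arXiv version]{mies2023}. On the way to a strong
approximation, they make adjacent blocks independent by resampling the past of
each block. Our estimate \eqref{eq:error} is a non-maximal $L^2$ version of
theirs, with conditioning in place of resampling. Conditioning on finitely many
innovations is a classical device \citep{ibragimov1962}. Lemma~\ref{lem:proj} is
the projection bound of \cite{wu2005} with the filtration reversed, and the
variance calculation adapts the usual one for stationary sequences
\citep[cf.][Lemma~1 and Proposition~2]{elmachkouri2013}. What we add is the
observation that these elementary steps, all proved below, suffice for the full
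theorem.

Section~\ref{sec:preliminaries} fixes the setting, Section~\ref{sec:results}
states the theorems and compares them with the original ones, and
Section~\ref{sec:proofs} gives the proofs.

\section{Mathematical Preliminaries} \label{sec:preliminaries}

\textbf{Random Distributions.} We write $D'(0,1)$ for the strong dual of
$C_c^\infty(0,1)$, and $\langle\phi,g\rangle$ for the pairing, which is
$\int_0^1\phi(x)g(x)\diff x$ if $g$ is a function. Weak convergence is denoted
by $\convw$. As in \cite{heinrichs2026}, the statement $G_n\convw G$ in
$D'(0,1)$ means that $\langle\phi,G_n\rangle\convw\langle\phi,G\rangle$ for all
$\phi\in C_c^\infty(0,1)$. Joint convergence for finitely many test functions
then follows from linearity and the Cram\'er--Wold device. This notion agrees
with weak convergence of the laws on $D'(0,1)$ \citep{fernique1967}. We do not
rely on that fact, since Theorem~\ref{thm:isonormal} gives convergence of the
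laws directly.

\medskip\noindent
\textbf{Piecewise Local Stationarity.} Take i.i.d.\ innovations
$(\eta_i)_{i\in\Z}$, put $\Fc_i=(\eta_l)_{l\le i}$, and fix
$0=t_0<t_1<\dots<t_{r+1}=1$. The observations are
\begin{equation*}
  X_{i,n}=H_j(i/n,\Fc_i)\qquad\text{for } i/n\in(t_j,t_{j+1}],\quad j=0,\dots,r,
\end{equation*}
where the maps $H_j(u,\cdot)$ are measurable. Let $\|\cdot\|_p$ be the norm of
$L^p(\Omega)$, and let $\Fc_k^*$ arise from $\Fc_k$ by substituting an
independent copy for $\eta_0$. The physical dependence measure is
\begin{equation*}
  \delta_p(k)=\max_{0\le j\le r}\ \sup_{u\in[t_j,t_{j+1}]}
  \|H_j(u,\Fc_k)-H_j(u,\Fc_k^*)\|_p,\qquad k\ge0.
\end{equation*}
For $u\in(t_j,t_{j+1}]$, the local autocovariances and the long-run variance are
\begin{equation*}
  \gamma_k(u)=\cov\big(H_j(u,\Fc_0),H_j(u,\Fc_k)\big),\qquad
  \sigma^2(u)=\sum_{k\in\Z}\gamma_k(u).
\end{equation*}

\medskip\noindent
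\textbf{Lyapunov's Theorem.} For each $n$, let $(Y_{n,b})_b$ be a finite family
of independent centered random variables. If $\sum_b\ex[Y_{n,b}^2]\to v<\infty$
and $\sum_b\ex[|Y_{n,b}|^p]\to0$ for some $p>2$, then
$\sum_bY_{n,b}\convw\Nc(0,v)$. For $v>0$ this is Theorem~27.3 of
\cite{billingsley1995}, and for $v=0$ it follows from Chebyshev's inequality.

\section{Localized Functional Central Limit Theorems} \label{sec:results}

We work under the following conditions.

\begin{assumption} \label{assump:kern}
The function $K:\R\to\R$ is bounded and almost everywhere continuous, vanishes
outside $[-1,1]$, and has integral $1$.
\end{assumption}

\begin{assumption} \label{assump:error}
There is $p>2$ such that, for $j=0,\dots,r$,
\begin{enumerate}
  \item $u\mapsto H_j(u,\Fc_0)$ is continuous from $[t_j,t_{j+1}]$ to
  $L^2(\Omega)$,
  \item $\|H_j(u,\Fc_0)\|_p<\infty$ for every $u\in[t_j,t_{j+1}]$,
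  \item $\Delta:=\sum_{k\ge0}\delta_p(k)<\infty$.
\end{enumerate}
\end{assumption}

By Lemma~\ref{lem:proj} below, the series defining $\sigma^2$ converges
absolutely and uniformly. Hence $\sigma^2$ is bounded and piecewise continuous,
with one-sided limits $\sigma^2(t_\pm)=\sum_k\gamma_k(t_\pm)$. It is
non-negative, being the limit of $n^{-1}\var(\sum_{i=1}^nH_j(u,\Fc_i))$. Let $B$
be a standard Brownian motion, and define $G$ as the distributional derivative
of the continuous process $u\mapsto\int_0^u\sigma\diff B$. Integration by parts
gives $\langle\phi,G\rangle=\int_0^1\phi\sigma\diff B$. Thus $G$ is the centered
Gaussian random distribution with
\begin{equation*}
  \cov\big(\langle\phi,G\rangle,\langle\psi,G\rangle\big)
  =\int_0^1\sigma^2(x)\phi(x)\psi(x)\diff x,\qquad\phi,\psi\in C_c^\infty(0,1).
\end{equation*}

\begin{theorem} \label{thm:main}
Suppose that Assumptions~\ref{assump:kern} and~\ref{assump:error} hold and that
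$h_n\to0$.
\begin{enumerate}
  \item If $nh_n\to\infty$ and $t\in(0,1)$, then
  $\sqrt{h_n}G_n(t)\convw\Nc(0,\sigma_K^2(t))$ with
  \begin{equation*}
    \sigma_K^2(t)=\sigma^2(t_-)\int_{-1}^0K^2(x)\diff x
    +\sigma^2(t_+)\int_0^1K^2(x)\diff x.
  \end{equation*}
  This variance equals $\sigma^2(t)\int K^2(x)\diff x$ if $\sigma^2$ is
  continuous at $t$.
  \item $G_n\convw G$ in $D'(0,1)$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \cite{heinrichs2026}, which has the same conclusions
under stronger hypotheses. There, $K$ is symmetric and Lipschitz on $[-1,1]$,
the maps in Assumption~\ref{assump:error}\,(1) are Lipschitz, $p=4$, $\delta_4$
decays geometrically, and $\inf\sigma^2>0$. The bandwidth must satisfy
$n^{1/4}h_n^{1/2}/\log^2n\to\infty$ in part~1 and
$n^{1/4}h_n/\log^2n\to\infty$ in part~2, and either condition implies
$nh_n\to\infty$.

The limit extends to $f\in L^2([0,1])$ by $W_\sigma(f)=\int_0^1f\sigma\diff B$,
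which is an isonormal Gaussian process evaluated at $\sigma f$. The convergence
extends likewise. Let $H^{-1}$ be the dual of the Sobolev space $H_0^1(0,1)$.

\begin{theorem} \label{thm:isonormal}
Suppose that Assumptions~\ref{assump:kern} and~\ref{assump:error} hold,
$h_n\to0$ and $nh_n\to\infty$. Then, for all $f_1,\dots,f_d\in L^2([0,1])$,
\begin{equation*}
  \big(\langle f_1,G_n\rangle,\dots,\langle f_d,G_n\rangle\big)
  \convw\big(W_\sigma(f_1),\dots,W_\sigma(f_d)\big).
\end{equation*}
Moreover, the law of $G_n$ converges weakly to that of $G$ on $H^{-1}$, and
hence on $D'(0,1)$ with its strong topology.
\end{theorem}

The first assertion contains Theorem~2 of \cite{heinrichs2026}. The proof given
there uses the bound $\sup_n\ex[\|G_n\|_{L^2([0,1])}^2]<\infty$. This fails for
i.i.d.\ standard normal observations, where the expectation is asymptotic to
$h_n^{-1}\int K^2(x)\diff x$.

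The same bound underlies Theorem~3 of that paper, which asserts convergence in
$\ell^\infty(\Gc)$ for every totally bounded $\Gc\subset L^2([0,1])$. We do not
reprove this supplementary statement, because it is false in that generality.
Take i.i.d.\ standard normal observations, an orthonormal sequence $(e_k)$, and
$\Gc=\{e_k/(\log k)^{1/4}:k\ge2\}$. This is a null sequence, so it is totally
bounded. The limit would have coordinates $\xi_k/(\log k)^{1/4}$ with
independent standard normal $\xi_k$. Since
$\sum_k\pr(|\xi_k|>R(\log k)^{1/4})=\infty$ for every $R$, these coordinates are
almost surely unbounded by the Borel--Cantelli lemma.

\section{Proofs} \label{sec:proofs}

Throughout, $C$ denotes constants that do not depend on $n$. We put
$\eps_i=X_{i,n}-\ex[X_{i,n}]$ for $1\le i\le n$, and $\eps_i=0$ for all other
$i\in\Z$.

\subsection{Proof of Theorem \ref{thm:main}}

For $l\in\Z$, define
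\begin{equation*}
  Q_l=\ex[\;\cdot\mid\eta_{l+1},\eta_{l+2},\dots],\qquad P_l=Q_{l-1}-Q_l.
\end{equation*}
On $L^2(\Omega)$ the $Q_l$ are orthogonal projections onto nested subspaces, so
the ranges of the $P_l$ are mutually orthogonal. Let $\Zc_i$ consist of $0$ and
all variables $H_j(u,\Fc_i)-\ex[H_j(u,\Fc_i)]$ with $0\le j\le r$ and
$u\in[t_j,t_{j+1}]$. In particular, $\eps_i\in\Zc_i$.

\begin{lemma} \label{lem:proj}
For $Z\in\Zc_i$,
\begin{equation} \label{eq:proj}
  \|P_{i-k}Z\|_p\le\delta_p(k)\quad(k\ge0),\qquad
  Z-Q_{i-a}Z=\sum_{k\ge a}P_{i-k}Z\quad(a\ge0),
\end{equation}
where the series converges in $L^p(\Omega)$. Moreover, $\|Z\|_p\le\Delta$, and
for $k\in\Z$ and $Z'\in\Zc_{i+k}$,
\begin{equation} \label{eq:cov}
  |\ex[ZZ']|\le\rho(k):=\sum_{l\ge0}\delta_p(l)\delta_p(l+|k|),
  \qquad\text{where}\quad\sum_{k\in\Z}\rho(k)=\Delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $l=i-k$, and let $Z^*$ be $Z$ with an independent copy substituted for
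$\eta_l$. Then $Q_{l-1}Z^*=Q_lZ$, because both sides integrate out the arguments
with index at most $l$. Hence $P_lZ=Q_{l-1}(Z-Z^*)$, which has $L^p$-norm at
most $\delta_p(k)$. The series in \eqref{eq:proj} telescopes, and $Q_lZ\to Z$ in
$L^p$ as $l\to-\infty$, since $Z$ is an $L^p$-limit of functions of finitely
many innovations. This proves \eqref{eq:proj}.

By independence, $Q_iZ=\ex[Z]=0$. The case $a=0$ therefore reads
$Z=\sum_{k\ge0}P_{i-k}Z$, and $\|Z\|_p\le\Delta$ follows. In \eqref{eq:cov} we
may assume $k\ge0$ by symmetry. Orthogonality gives
$\ex[ZZ']=\sum_{l\ge0}\ex[(P_{i-l}Z)(P_{i-l}Z')]$, and the Cauchy--Schwarz
inequality bounds the $l$-th term by $\delta_p(l)\delta_p(l+k)$.
\end{proof}

Now fix $t\in(0,1)$ for part~1. For part~2, fix $\phi\in C_c^\infty(0,1)$ and
extend it by zero to $\R$. For $i\in\Z$, set
\begin{align*}
  &\text{part 1:} & N&=nh_n, & c&=nt, & w_i&=K\big(\tfrac{i-c}{N}\big),
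    & v&=\sigma_K^2(t),\\
  &\text{part 2:} & N&=n, & c&=0,
    & w_i&=\int K(s)\phi\big(\tfrac in-h_ns\big)\diff s,
    & v&=\int_0^1\sigma^2\phi^2\diff x.
\end{align*}
Then
\begin{equation*}
  S_n=\frac1{\sqrt N}\sum_iw_i\eps_i
\end{equation*}
equals $\sqrt{h_n}G_n(t)$ in part~1 and $\langle\phi,G_n\rangle$ in part~2, so
we must show $S_n\convw\Nc(0,v)$. In both cases $N\to\infty$ and $|w_i|\le C$.
For large $n$, which we assume from now on, $w_i=0$ whenever $|i-c|>N$.

\medskip\noindent
\textbf{Step 1: $\ex[S_n^2]\to v$.} The function $i(x)=\lceil c+Nx\rceil$ takes
each integer value on an interval of length $1/N$. Writing $i=i(x)$ under the
integral, we have
\begin{equation} \label{eq:var}
  \ex[S_n^2]=\sum_{k\in\Z}\int_{-2}^2w_iw_{i+k}\,\ex[\eps_i\eps_{i+k}]\diff x.
\end{equation}
By \eqref{eq:cov}, the integrand is bounded by $C\rho(k)$ in absolute value. By
dominated convergence, it suffices to find its limit for fixed $k$ and almost
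every $x$. If $u=i/n$ and $u'=(i+k)/n$ both lie in $(t_j,t_{j+1}]$, then
$\ex[\eps_i\eps_{i+k}]=\cov(H_j(u,\Fc_0),H_j(u',\Fc_k))$. This is a continuous
function of $(u,u')\in[t_j,t_{j+1}]^2$ by Assumption~\ref{assump:error}\,(1).

In part~1, both weights tend to $K(x)$ if $K$ is continuous at $x$. Both $u$ and
$u'$ are of the form $t+h_n(x+o(1))$, so for $x\ne0$ they approach $t$ strictly
from the same side. The integrand thus tends to $K^2(x)\gamma_k(t_-)$ for $x<0$,
and to $K^2(x)\gamma_k(t_+)$ for $x>0$.

In part~2, $u$ and $u'$ tend to $x$, and both weights tend to $\phi(x)$ because
$h_n\to0$ and $K$ has integral $1$. The integrand thus tends to
$\phi^2(x)\gamma_k(x)$ if $x\in(0,1)$ is not a break point, and to $0$ if
$x\notin(0,1)$.

In either case, integrating over $x$ and summing over $k$ gives $v$.

\medskip\noindent
\textbf{Step 2: $S_n\convw\Nc(0,v)$.} Let $m=\lceil\log N\rceil$ and divide $\Z$
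into the blocks $I_b=\{bm+1,\dots,bm+m\}$, $b\in\Z$. At most $CN/m$ of them
carry a non-zero weight. Define
\begin{equation*}
  Y_b=\frac1{\sqrt N}\sum_{i\in I_b}w_i\,Q_{bm}\eps_i.
\end{equation*}
Since $\eps_i$ is a function of $\Fc_i$ and $Q_{bm}$ integrates out $\Fc_{bm}$,
the variable $Y_b$ is a function of $(\eta_l)_{l\in I_b}$. The $Y_b$ are
therefore independent, and they are centered. As
$\|Q_{bm}\eps_i\|_p\le\Delta$, the triangle inequality gives
$\|Y_b\|_p\le Cm/\sqrt N$. Hence, because $p>2$,
\begin{equation} \label{eq:lyapunov}
  \sum_b\ex[|Y_b|^p]\le C\,m^{p-1}N^{1-p/2}\to0.
\end{equation}

For $i\in I_b$, let $a(i)=i-bm\in\{1,\dots,m\}$ be the position of $i$ in its
block. By \eqref{eq:proj} with $a=a(i)$,
\begin{equation*}
  S_n-\sum_bY_b=\frac1{\sqrt N}\sum_{k\ge1}\ \sum_{i:\,a(i)\le k}w_i\,P_{i-k}\eps_i.
\end{equation*}
For fixed $k$, the terms of the inner sum are orthogonal. Each has $L^2$-norm at
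most $C\delta_p(k)$, and at most $C(N/m)\min(k,m)$ of them are non-zero. By
Pythagoras' theorem,
\begin{equation} \label{eq:error}
  \Big\|S_n-\sum_bY_b\Big\|_2\le C\sum_{k\ge1}\delta_p(k)\sqrt{\min(k/m,1)}.
\end{equation}
The right-hand side tends to $0$, since $\delta_p$ is summable and $m\to\infty$.
Together with Step~1, this yields
$\sum_b\ex[Y_b^2]=\|\sum_bY_b\|_2^2\to v$. By \eqref{eq:lyapunov} and Lyapunov's
theorem, $\sum_bY_b\convw\Nc(0,v)$, and by \eqref{eq:error} the same holds for
$S_n$. \qed

\subsection{Proof of Theorem \ref{thm:isonormal}}

Let $n$ be so large that $nh_n\ge1$. For $f\in L^2([0,1])$ we have
$\langle f,G_n\rangle=n^{-1/2}\sum_{i=1}^nw_i\eps_i$, now with
$w_i=h_n^{-1}\int_0^1f(u)K((i/n-u)/h_n)\diff u$. By the Cauchy--Schwarz
inequality,
\begin{equation*}
  w_i^2\le\frac{2\|K\|_\infty^2}{h_n}\int_0^1f^2(u)\,
  \mathbf{1}\{|u-i/n|\le h_n\}\diff u.
\end{equation*}
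For each $u$, at most $2nh_n+1\le3nh_n$ of these indicators are non-zero, so
$\sum_iw_i^2\le6n\|K\|_\infty^2\|f\|_{L^2([0,1])}^2$. Using \eqref{eq:proj} with
$a=0$ and orthogonality, we obtain
\begin{equation} \label{eq:l2}
  \|\langle f,G_n\rangle\|_2
  \le\frac1{\sqrt n}\sum_{k\ge0}\Big\|\sum_{i=1}^nw_iP_{i-k}\eps_i\Big\|_2
  \le\sqrt6\,\Delta\|K\|_\infty\|f\|_{L^2([0,1])}.
\end{equation}
Likewise, $\|W_\sigma(f)\|_2\le\Delta\|f\|_{L^2([0,1])}$, since
$\sigma^2\le\Delta^2$ by \eqref{eq:cov}. Apply both bounds to $f-\phi$, where
$\phi\in C_c^\infty(0,1)$, and apply Theorem~\ref{thm:main}\,(2) to $\phi$. This
gives
\begin{equation*}
  \limsup_{n\to\infty}\big|\ex[e^{\mathrm{i}\langle f,G_n\rangle}]
  -\ex[e^{\mathrm{i}W_\sigma(f)}]\big|
  \le\big(\sqrt6\,\|K\|_\infty+1\big)\Delta\,\|f-\phi\|_{L^2([0,1])}.
\end{equation*}
Test functions are dense in $L^2([0,1])$, so the left-hand side is $0$. Taking
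$f=\sum_l\theta_lf_l$ with $\theta\in\R^d$, we see that the joint characteristic
functions converge. This proves the first assertion.

The second follows by a standard compactness argument. With
$e_k(x)=\sqrt2\sin(k\pi x)$, the space $H^{-1}$ is a separable Hilbert space
under the norm $(\sum_{k\ge1}k^{-2}\langle e_k,g\rangle^2)^{1/2}$. It contains
$G$, the derivative of a continuous function, and
$\langle e_k,G\rangle=W_\sigma(e_k)$ by integration by parts. The ellipsoids
\begin{equation*}
  E_R=\Big\{g\in H^{-1}:\sum_{k\ge1}k^{-3/2}\langle e_k,g\rangle^2\le R\Big\}
\end{equation*}
are compact in $H^{-1}$, and $\pr(G_n\notin E_R)\le C/R$ by \eqref{eq:l2} and
Markov's inequality. Hence $(G_n)$ is tight. By the first assertion, the
coordinates $\langle e_k,\cdot\rangle$ of any subsequential limit have the same
joint law as those of $G$. Prokhorov's theorem now gives $G_n\convw G$ in
$H^{-1}$. Finally, the inclusion of $H^{-1}$ in $D'(0,1)$ is strongly
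continuous, being the transpose of the continuous inclusion of $C_c^\infty(0,1)$
in $H_0^1(0,1)$. \qed

\end{document}
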